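# Node-Disjoint Inverse Shortest Paths by Shifting and Rounding Up

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the *integral inverse shortest path* (ISP) problem, we must give the edges of a digraph positive integer costs, with the largest cost as small as possible, so that the shortest paths of each commodity are exactly its prescribed paths. Ahmadian, Bhaskar, Sanità and Swamy (ESA 2018) showed that when the commodities occupy node-disjoint subgraphs, the problem has an additive 1-approximation algorithm and is *NP*-hard to approximate within any constant factor below 3/2.

We give short proofs of both statements. The algorithm solves one linear program of polynomial size, shifts the costs by a single node potential with values in $[0,1)$, and rounds them up. The shift changes no shortest path, and rounding up changes no prescribed edge. The hardness result is a direct reduction from vertex cover.

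**Keywords and phrases** Inverse optimization, Shortest paths, Node potentials, LP rounding

## 1 Introduction

Suppose that a network forwards traffic along shortest paths, and that its operator has already decided which routes each source–destination pair should use. The operator must find link costs under which these routes, and no others, are shortest. Linear programming finds real costs of this kind whenever they exist, but routers store small integers. Rounding is delicate: it can break a tie between two wanted routes, or let an unwanted route catch up with them.

This is the *integral inverse shortest path* (ISP) problem. The main ISP result of Ahmadian, Bhaskar, Sanità and Swamy [1] concerns instances in which routes of different pairs share no node. For these, one can efficiently find costs whose maximum exceeds the optimum by at most 1 [1, Theorem 6], and this is best possible unless $P=NP$ [1, Theorem 7].

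**Our contributions and results.** We reprove both theorems in full. The only outside results we use are that linear programs can be solved in polynomial time [10] and that vertex cover is *NP*-hard [11].

- In Section 3.1, we obtain the additive 1-approximation for node-disjoint commodities, in both input models of [1]. The whole rounding step is the formula
$$\tilde c_{u,v}=\lceil c_{u,v}+\varphi_u-\varphi_v\rceil ,$$
where $\varphi_v$ is the fractional part of the potential that $v$ receives from its own commodity.
- In Section 3.2, we show that it is *NP*-hard to tell whether the optimum is 2 or 3, even with one path per commodity and node-disjoint paths.
- In Section 4, we recover the exact single-commodity algorithm of [1] and two of its variants. We also show that commodities may overlap, provided that every undirected cycle of prescribed edges lies within one commodity.

The main simplification is in the analysis of the rounding. An unwanted path for one commodity can pass through the subgraphs of the others many times. If these subgraphs are rounded separately, each passage incurs an error that has to be accounted for. We instead merge the fractional parts of all commodities into *one* potential and apply it to *every* edge. All paths with the same endpoints then shift by the same amount, so there is no error to track and no need to cut a path into pieces.

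**Table 1** Ingredients of the approximation algorithm.

| Step | Method described in [1] | This paper |
|---|---|---|
| Relaxation | exponentially many path constraints, with a separation oracle | explicit LP of polynomial size |
| Rounding the potentials | a difference system, and the integrality theorem for such systems | taking fractional parts |
| Setting the costs | separate rules for prescribed and other edges | one formula for all edges |

The proceedings paper [1] states the two theorems without proof. It describes its method for one commodity and notes that the method extends to several. We have not seen the full version that it mentions, and we know of no other proof. Table 1 therefore refers to the method as described there, and we make no comparison between the hardness reductions.

**Related work.** Inverse shortest paths were introduced by Burton and Toint [6]. Ben-Ameur and Gourdin [2] and Bley [4] studied integer costs with one prescribed path per commodity and obtained $O(|V|)$-approximations. Bley also proved hardness of approximation below $9/8$. The plan of solving an LP and then rounding its node potentials is taken from [1].

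Our other ingredients also have precedents. Compact LPs that ask for reduced cost zero on wanted edges and at least one on forbidden edges are standard in shortest-path routing (see, e.g., [5] and [12, Section 2.1]), and we claim no novelty for ours. Reweighting by a potential is the classical device of Edmonds and Karp [7] and Johnson [9]. Rounding a path or a tree by taking floors of distances from a root is described by Haverkort, Kübel and Langetepe [8, Section 3], who credit earlier work for paths. Our formula agrees with that rule on prescribed edges. What we add is to view the rule as a reweighting of the whole graph, followed by rounding up.

Such a rounding needs some hypothesis on the prescribed paths. Bernstein, Bodwin and Wein [3] show that the shortest paths of an acyclic digraph can be preserved by real costs between 1 and $O(|V|)$. In contrast, Wang and Wein [13] and Lin [12] show that integer costs may have to be exponentially large.

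## 2 Problem definition, notation, and preliminaries

Paths are simple and directed. For a vector $c$ indexed by edges and a path $P$, we write $c(P)=\sum_{e\in P}c_e$. Floors, ceilings and inequalities apply to vectors coordinatewise.

**Multicommodity ISP.** An instance consists of a digraph $D=(V,E)$ and $k$ commodities. Commodity $i$ has terminals $s_i\neq t_i$ and a nonempty set $\mathcal S_i$ of $s_i\rightsquigarrow t_i$ paths. Let $E^i$ and $V^i$ be the sets of edges and nodes on these paths. An edge is *prescribed* if it lies in some $E^i$, and *free* otherwise. The instance is *node-disjoint* if $V^1,\dots,V^k$ are pairwise disjoint.

A real cost vector $c\ge 1$ *realizes* the instance if, for every $i$, the set of shortest $s_i\rightsquigarrow t_i$ paths under $c$ equals $\mathcal S_i$. A *solution* is an integer vector that realizes the instance. We write $O^*$ for the minimum of $\|c\|_\infty$ over all solutions. An *additive 1-approximation algorithm* runs in polynomial time, and either returns a solution with $\|c\|_\infty\le O^*+1$ or correctly reports that there is no solution.

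**Input models.** In the *explicit* model, each $\mathcal S_i$ is listed. In the *implicit* model, only $E^i$ is given, and $\mathcal S_i$ consists of all $s_i\rightsquigarrow t_i$ paths inside it. Here we follow the convention of [1, Section 3.2] that every edge of $E^i$ lies on such a path. (In [1], the sets $E^i$ must be acyclic, so superfluous edges can be removed by two graph searches.)

**Potentials.** Given $y\in\mathbb R^V$, the *shift* of $c$ by $y$ is the vector $c^y$ with $c^y_{u,v}=c_{u,v}+y_u-y_v$. Summing along a path gives

$$c^y(Q)=c(Q)+y_s-y_t\qquad\text{for every } s\rightsquigarrow t \text{ path } Q. \tag{1}$$

## 3 Node-disjoint multicommodity ISP

We prove the following two results, which are Theorems 6 and 7 of [1].

▶ **Theorem 1.** *Node-disjoint multicommodity* ISP *has an additive 1-approximation algorithm, in both the explicit and the implicit model.*

▶ **Theorem 2.** *It is NP-hard to distinguish node-disjoint instances with $O^*=2$ from those with $O^*=3$, even when every $\mathcal S_i$ is a single path. Hence a multiplicative $(\frac32-\epsilon)$-approximation is NP-hard for every $\epsilon>0$.*

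### 3.1 An additive 1-approximation algorithm

Consider the following program. Its variables are the costs $c$ and a potential $y^i\in\mathbb R^V$ for each commodity $i$.

$$
\begin{aligned}
\min\quad & \|c\|_\infty && \text{(P)}\\
\text{s.t.}\quad & c_e\ge 1 && \forall e\in E,\\
& c_{u,v}+y^i_u-y^i_v=0 && \forall i,\ \forall (u,v)\in E^i,\\
& c_{u,v}+y^i_u-y^i_v\ge 1 && \forall i,\ \forall (u,v)\in E\setminus E^i \text{ with } v\in V^i,\\
& c_{u,v}+y^i_u-y^i_v\ge 0 && \forall i,\ \forall (u,v)\in E\setminus E^i \text{ with } v\notin V^i.
\end{aligned}
$$

With one more variable for the objective, this is an LP with $O(k|E|)$ constraints.

▶ **Lemma 3.** *For any multicommodity* ISP *instance:*

**(i)** *every solution $c$ extends to a feasible point of* (P);

**(ii)** *at every feasible point of* (P), *the shortest $s_i\rightsquigarrow t_i$ paths are exactly the $s_i\rightsquigarrow t_i$ paths inside $E^i$.*

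**Proof.** Fix $i$, and write $y$ for $y^i$.

(i) Let $y_v$ be the distance from $s_i$ to $v$, and give unreachable nodes the largest finite distance. An edge $e$ with an unreachable tail lies outside $E^i$ and has $c^y_e\ge c_e\ge1$. On all other edges, $c^y$ is a nonnegative integer. It is zero on $E^i$, since these edges lie on shortest paths from $s_i$.

It remains to exclude an edge $(u,v)\notin E^i$ with $u$ reachable, $v\in V^i$ and $c^y_{u,v}=0$. Given such an edge, follow a shortest $s_i\rightsquigarrow u$ path, then $(u,v)$, and then the rest of a path of $\mathcal S_i$ through $v$. This is a shortest $s_i\rightsquigarrow t_i$ walk, and hence a path, as costs are positive. It is not in $\mathcal S_i$, a contradiction.

(ii) By (1), we may compare $s_i\rightsquigarrow t_i$ paths using $c^y\ge0$. Paths inside $E^i$ have shifted cost 0. On any other path, the last edge outside $E^i$ has its head in $V^i$, so the shifted cost is at least 1. ◀

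We now turn to the rounding.

▶ **Lemma 4.** *Let $c\ge1$ realize an instance, and let $z\in\mathbb R^V$ satisfy $c_{u,v}=z_v-z_u$ on every prescribed edge. Put $\varphi=z-\lfloor z\rfloor$. Then $\tilde c=\lceil c^\varphi\rceil$ is a solution, and $\lfloor c\rfloor\le\tilde c\le\lceil c\rceil+1$.*

**Proof.** Since $\varphi$ takes values in $[0,1)$, we have $c_e-1<c^\varphi_e<c_e+1$ for every edge $e$. This gives both bounds, and in particular $\tilde c\ge1$.

On a prescribed edge, $c^\varphi_{u,v}=\lfloor z_v\rfloor-\lfloor z_u\rfloor$ is already an integer, so rounding up leaves it unchanged. Thus, for $P\in\mathcal S_i$ and any $s_i\rightsquigarrow t_i$ path $Q$,

$$\tilde c(Q)-\tilde c(P)\ \ge\ c^\varphi(Q)-c^\varphi(P)\ \overset{(1)}{=}\ c(Q)-c(P),$$

with equality if $Q\in\mathcal S_i$. The right-hand side is zero for $Q\in\mathcal S_i$ and positive otherwise. ◀

**Proof of Theorem 1.** Solve (P). If it is infeasible, there is no solution, by Lemma 3(i). Otherwise, let $(c,y^1,\dots,y^k)$ be an optimal point.

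In the explicit model, we next check that $\mathcal S_i$ contains every $s_i\rightsquigarrow t_i$ path inside $E^i$. By Lemma 3(i) and (ii), there is no solution if this fails. As in [1], the check is done by counting: $E^i$ is acyclic because $y^i$ increases along its edges, so its paths can be counted in topological order. In the implicit model, the condition holds by definition.

Now $c$ realizes the instance, by Lemma 3(ii). Set $z_v=y^i_v$ for $v\in V^i$, and $z_v=0$ for nodes in no $V^i$. This is well defined because the sets $V^i$ are disjoint. The equations of (P) give $c_{u,v}=z_v-z_u$ on every prescribed edge, so Lemma 4 yields a solution $\tilde c\le\lceil c\rceil+1$. Finally, $\|c\|_\infty\le O^*$ by Lemma 3(i), and $O^*$ is an integer. Hence $\|\tilde c\|_\infty\le O^*+1$. ◀

### 3.2 A matching hardness result

**Proof of Theorem 2.** We reduce from vertex cover. The input is a graph $H$ on $\{1,\dots,n\}$ with at least one edge, and an integer $K$ with $0\le K\le n$. We may take $K$ to be even, by adding a disjoint edge to $H$ and increasing $K$ by one if necessary. Build $D$ from the following parts.

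- The *spine* is a path $u_1,v_1,u_2,v_2,\dots,u_n,v_n$, with $2n-1$ edges. Write $a_j=(u_j,v_j)$.
- The *bypass* is a $u_1\rightsquigarrow v_n$ path with $n+K/2$ edges and new inner nodes.
- For each edge $f=\{i,j\}$ of $H$, with $i<j$, add an $s_f\rightsquigarrow t_f$ path $P_f$ with 8 edges, all of whose nodes are new. Also add the three edges $(s_f,u_j)$, $(v_j,u_i)$ and $(v_i,t_f)$.

Prescribe the spine and each $P_f$, as separate commodities. These paths are node-disjoint, and their competitors are as follows.

**(A)** *The spine and the bypass are the only $u_1\rightsquigarrow v_n$ paths.* A path that starts on the bypass must follow it to the end. A path that starts on the spine could first leave it only for a sink $t_f$ or for a node already visited.

**(B)** *For $f=\{i,j\}$ with $i<j$, every $s_f\rightsquigarrow t_f$ path other than $P_f$ contains $a_i$, $a_j$ and at least three free edges.* Such a path begins with $(s_f,u_j)$ and ends with $(v_i,t_f)$, both of which are free. As $j>1$, the only edge leaving $u_j$ is $a_j$. As $i<n$, the only edge entering $v_i$ is $a_i$. Getting back from $v_j$ to $u_i$ takes a third free edge.

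The path $Q_f=s_f,u_j,v_j,u_i,v_i,t_f$ consists of $a_i$, $a_j$ and exactly three free edges.

By (A) and (B), cost 1 on prescribed edges and cost 3 on free edges is a solution. Unit costs are not a solution, since $Q_f$ has only five edges. So $O^*\in\{2,3\}$. We show that $O^*=2$ exactly when $H$ has a vertex cover of size at most $K$.

Let $C$ be such a cover. Give cost 2 to the free edges and to the edges $a_j$ with $j\in C$, and cost 1 to all others. The spine costs $2n-1+|C|$, which is less than the cost $2n+K$ of the bypass. Each $P_f$ costs 8, while by (B) its competitors cost at least $3+6=9$. Hence $O^*=2$.

Conversely, let $c$ be a solution with values in $\{1,2\}$, and let $C=\{j: c_{a_j}=2\}$. For every edge $f=\{i,j\}$ of $H$,
$$8\le c(P_f)<c(Q_f)\le 6+c_{a_i}+c_{a_j},$$
so $C$ contains $i$ or $j$. Comparing the spine with the bypass gives $2n-1+|C|<2n+K$, that is, $|C|\le K$.

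When $O^*=2$, a $(\frac32-\epsilon)$-approximation returns a solution of value less than 3. It would therefore decide vertex cover. ◀

## 4 Extensions and variants

The same two lemmas give a little more. Parts (a) and (b) below are results of [1, Theorem 5 and Section 6], while part (c) weakens the hypothesis of Theorem 1.

▶ **Theorem 5.** *The following hold in both input models.*

**(a)** *Single-commodity* ISP *can be solved exactly in polynomial time.*

**(b)** *On node-disjoint instances, the additive guarantee of 1 also holds for the objective $\|c-c^{(0)}\|_\infty$, where $c^{(0)}$ is a given integer vector. With either objective, we may impose integer upper bounds $\Delta_i$ on the $s_i\rightsquigarrow t_i$ distances.*

**(c)** *Theorem 1 holds with node-disjointness replaced by the condition that every cycle in the undirected multigraph of prescribed edges lies within a single $E^i$. In particular, it holds for overlapping paths whose union is a forest.*

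**Proof.** In each case, we solve the LP and test feasibility as in the proof of Theorem 1.

(a) Let $(c,y)$ be optimal for (P). Set $\tilde c_{u,v}=\lfloor y_v\rfloor-\lfloor y_u\rfloor$ on $E^1$, and $\tilde c_e=\lceil c_e\rceil$ elsewhere. For all $u,v$,
$$\lfloor y_v-y_u\rfloor\le\lfloor y_v\rfloor-\lfloor y_u\rfloor\le\lceil y_v-y_u\rceil. \tag{2}$$
Hence $(\tilde c,\lfloor y\rfloor)$ is feasible for (P), and $\tilde c\le\lceil c\rceil$. By Lemma 3, $\tilde c$ is an optimal solution.

(b) Use the desired objective in (P), and add the constraints $y^i_{t_i}-y^i_{s_i}\le\Delta_i$ if bounds are given. The program is still a relaxation, because the potentials in Lemma 3(i) are distances. After rounding, each path of $\mathcal S_i$ costs $\lfloor y^i_{t_i}\rfloor-\lfloor y^i_{s_i}\rfloor$, which is at most $\Delta_i$ by (2).

Let $O$ be the integer optimum, taking $c^{(0)}=0$ for the original objective. Then $c^{(0)}_e-O\le c_e\le c^{(0)}_e+O$ for all $e$. Both ends are integers, so Lemma 4 gives $c^{(0)}_e-O\le\tilde c_e\le c^{(0)}_e+O+1$.

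(c) Disjointness was used only to construct $z$. Instead, take a maximal forest $F$ in the undirected multigraph of prescribed edges, and choose $z$ with $z_v-z_u=c_{u,v}$ on $F$. Any other prescribed edge $(u,v)$ closes a cycle with $F$, and this cycle lies in some $E^i$. The function $z-y^i$ is constant along the part of the cycle in $F$, so $z_v-z_u=y^i_v-y^i_u=c_{u,v}$. Lemma 4 now applies as before. ◀
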